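\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\Hj}{\mathsf{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\RR}{\widehat{\theta}_{\mathrm{RR}}}
\newcommand{\cost}{n^{\mathrm{e}}}

\begin{document}
\begin{center}
{\Large\bf Comparing Multi-armed Bandit Algorithms\\ with Polylogarithmically Many Interactions}\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
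A platform choosing between two bandit algorithms needs the difference between their expected rewards over $T$ users. The Artificial Replay design of Meng, Chen, and Gao estimates it without bias, from $T+o(T)$ real interactions and with variance $o(T)$. We propose \emph{Recycled Replay} (RR), which runs both algorithms on a small, repeatedly reused sample of rewards and removes the resulting bias by a rarely triggered correction. RR is exactly unbiased for all policies. For the standard UCB and Thompson sampling policies, it uses $\mathrm{polylog}(T)$ interactions in expectation and its variance tends to zero. For UCB, the variance statement excludes a set of horizons of density zero, and we show that no unbiased design can avoid such a set. For two UCB1 policies with Bernoulli rewards, RR attains the sequential Cram\'er--Rao bound asymptotically. Outside the exceptional horizons, the optimal product of cost and variance is then $\Theta(\log^2T)$, against $\Omega(T\log T)$ for Artificial Replay. For arbitrary policies with regret $O(r)$, $1\le r\le\sqrt T$, and finitely supported rewards, the optimal worst-case product is $\Theta(r^2T\log T)$, with no assumption on the variance of the pull counts.
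\end{abstract}

\section{Introduction}

Suppose a platform has $K$ new items and must pick the learning algorithm that will show them to the next $T$ users. The candidates might be two tunings of UCB, or UCB and Thompson sampling. Regret bounds seldom settle such a choice, so the platform runs an experiment. It would like the estimate to be unbiased and precise, and the experiment to involve few users.

Running the candidates separately takes $2T$ users and gives a variance of order $T$. \citet{meng} improve on this with Artificial Replay (AR), in which the second policy reuses the rewards seen by the first. Their main result assumes that the number of suboptimal pulls has mean and variance $o(T)$. It concludes that AR takes $T+o(T)$ users and has variance $o(T)$. They verify the assumption for UCB1 and UCB-$\delta$.

AR still carries out a full real run, so the experiment is as long as the deployment it is meant to inform. Yet a good policy spends nearly all of that run on the best arm, and those rewards affect it only through their running mean. A much smaller sample determines that mean quite well. The difficulty is to use this observation without losing unbiasedness, since the target depends on the joint law of all $T$ rewards.

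We propose \emph{Recycled Replay} (RR) for this purpose. RR draws $n$ rewards from each arm, arranges them in a random cyclic order, and runs both policies offline on these cycles. With small probability it also draws larger samples, which are weighted so that the bias from recycling cancels exactly.

We make three contributions.
\begin{itemize}
\item \emph{A design whose cost is not tied to the horizon.} For every $n$, every pair of policies, and every instance, RR is unbiased and uses $2Kn(1+o(1))$ interactions in expectation (Theorems~\ref{thm:cost} and~\ref{thm:unbiased}).

\item \emph{An analysis of policies on recycled rewards.} We approximate the pull counts of UCB and Thompson sampling by functions of the first $s$ rewards of each arm, and symmetrize these functions one dyadic scale of $s$ at a time. This shows that $m$ rewards per arm typically determine the expected pull counts up to an error $\mathrm{polylog}(T)/\sqrt m$ (Propositions~\ref{prop:first} and~\ref{prop:second}).

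\item \emph{Variance bounds and their optimality.} Our main result, Theorem~\ref{thm:main}, bounds the variance of RR by $\mathrm{polylog}(T)/n$. It covers all the policies for which \citet{meng} prove their assumption, and two versions of Thompson sampling. For UCB it excludes a set of horizons of density zero, on which we still obtain variance $o(T)$ at polylogarithmic cost. Theorem~\ref{thm:efficient} gives a sharp constant and a matching lower bound, and Theorem~\ref{thm:resonance} shows that the exceptional horizons are unavoidable. Theorem~\ref{thm:blackbox} determines what a regret bound alone can guarantee.
\end{itemize}

Repeating an experiment trades cost for variance, so the product of the two is the natural measure of a design. Table~\ref{tab} reports it in the case where our results are sharpest.

\begin{table}[htbp]
\centering
\caption{Two different UCB1 policies on a Bernoulli bandit, for $T$ outside a set of density zero.}\label{tab}
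\begin{tabular}{lccc}
\hline
Design & Expected interactions & Variance & Product\\
\hline
Independent runs & $2T$ & $\Theta(T)$ & $\Theta(T^2)$\\
AR & $T+o(T)$ & $o(T)$ and $\Omega(\log T)$ & $\Omega(T\log T)$\\
RR, $\log^9T\le n\le T$ & $(2+o(1))Kn$ & $\Theta(\log^2T/n)$ & $\Theta(\log^2T)$\\
Any unbiased design & & & $\Omega(\log^2T)$\\
\hline
\end{tabular}
\end{table}

\subsection{Literature Review}

One related line of work is the \emph{offline evaluation} of learning algorithms. \citet{li} replay a randomized log, and \citet{mandel} feed stored rewards to a policy from per-arm queues. In both, a simulated run is limited by the length of the data. \citet{nicol} lengthen it by bootstrapping. The idea of using a reward many times is therefore not new. Our concern is to do so with no bias and with control of the error as $T$ grows.

A second is \emph{unbiased simulation}. Our correction is the randomized telescoping sum of \citet{mcleish} and \citet{rhee}, with the split-sample differences used by \citet{blanchet}. Averaging over permutations is the $U$-statistic construction of \citet{hoeffding}, and combining two independent halves is cross-fitting \citep{chern}. These devices yield a small variance only when the target is a sufficiently regular function of the reward distributions. Proving such regularity for bandit algorithms, and finding where it fails, is the main work of this paper.

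Three recent papers are closest to ours. \citet{meng} pose the problem and analyze AR, a mechanism that \citet{banerjee} introduced for warm starts. \citet{wen} extends exact feedback sharing to many contextual policies, with $T+o(T)$ queries and finite-sample variance bounds. That design makes at least $T$ queries on every sample path. It handles contexts, which we do not. \citet{praharaj} fit a simulator and evaluate policies in it. Their parametric theory gives asymptotic normality of the plug-in estimator for a fixed horizon as the data set grows. We require exact unbiasedness and work with far fewer observations than periods.

Finally, we draw on the \emph{distributional analysis of regret}. \citet{fan22} prove central limit theorems for suboptimal pull counts; see also \citet{han} and \citet{chenlu}. The first-passage expansion in Appendix~\ref{app:second} is an $L^2$ form of the same phenomenon. \citet{fan24} show that pull counts can be heavy-tailed, and for this reason we avoid their second moments when treating Beta Thompson sampling. We also use standard arguments of \citet{auer} and \citet{agrawal}.

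Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:design} describes RR. Section~\ref{sec:tools} develops the tools, Section~\ref{sec:results} states the guarantees, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

We write $[n]=\{1,\dots,n\}$ and $\ell=\log T$, where $T\ge3$. For a random vector $Y$, $\|Y\|=(\E|Y|^2)^{1/2}$. The positive constants $C$ and $c$ may change between lines. They may depend on the instance and on the tuning parameters of the policies, but not on $T$ or on sample sizes. A set $\mathcal R$ of positive integers has \emph{density zero} if $|\mathcal R\cap[M]|=o(M)$.

\subsection{Preliminary: Bandits and Reward Stacks}

Arm $a\in[K]$, $K\ge2$, has reward law $P_a$ with mean $\mu_a$ and finite variance $\sigma_a^2$. The best arm is unique. In the analysis we call it arm $1$ and put $\Delta_a=\mu_1-\mu_a$.

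We use the reward-stack model \citep[Section~4.6]{ls}; see also \citet[Lemma~1]{meng}. The array $X=(X_{a,k})_{a\in[K],k\ge1}$ has independent entries $X_{a,k}\sim P_a$, and the $k$th pull of arm $a$ returns $X_{a,k}$. Let $\hat\mu_{a,k}$ be the mean of the first $k$ entries of stack $a$. For a policy $\pi$ and an array $x$, let $F^\pi(x)\in[0,T]^K$ be the vector of pull counts when $\pi$ is run on $x$ for $T$ periods, averaged over its internal randomization. The expected pull counts are $\nu^\pi=\E F^\pi(X)$.

The following policies pull an arm with the highest score, breaking ties by a fixed rule. We give the score in period $t$ of an arm with $k$ earlier pulls and average reward $x$.
\begin{itemize}
\item[(P1)] \emph{UCB1}: $x+\sqrt{\alpha\log t/k}$, with $\alpha\ge2$. Rewards lie in $[0,1]$.
\item[(P2)] \emph{UCB-$\delta$} with $\delta=T^{-\alpha/2}$: $x+\sqrt{\alpha\ell/k}$, with $\alpha\ge4$. Rewards are $1$-subgaussian.
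\item[(P3)] \emph{Beta Thompson sampling}: a fresh draw from $\mathrm{Beta}(1+kx,1+k-kx)$. Rewards are Bernoulli with distinct means in $(0,1)$.
\item[(P4)] \emph{Gaussian Thompson sampling}: a fresh draw from $\mathcal N(kx/(k+1),1/(k+1))$. Rewards lie in $[0,1]$ and have distinct means.
\end{itemize}
A UCB score is infinite when $k=0$. We call a policy \emph{standard} if it is on this list and the instance meets the accompanying condition. Cases (P1) and (P2) are those of \citet[Proposition~2]{meng}.

\subsection{Designs for Comparing Two Policies}

Given a control policy $\pi_0$ and a treatment policy $\pi_1$, the target is the difference in expected total reward,
\[
\theta=\theta(T)=\langle d,\mu\rangle,\qquad d=\nu^{\pi_1}-\nu^{\pi_0}.
\]
A \emph{design} pulls arms in the real environment, possibly adaptively and at random, then stops and reports an estimate $\widehat\theta$. It may simulate the policies offline. We require the number of real pulls to have a deterministic bound, which may depend on $T$ in any way. Let $\cost_a$ be the expected number of real pulls of arm $a$. The \emph{cost} is $\cost=\sum_a\cost_a$. In lower bounds, an \emph{unbiased design} only needs to satisfy $\E\widehat\theta=\theta$ on all Bernoulli instances, and it may be tailored to the two policies.

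\paragraph{The AR baseline.} AR runs both policies on the same array $X$, pays for the entries that either one reads, and reports the difference of their total rewards. Hence $\cost\ge T$ and $\cost_a\le\nu_a^{\pi_0}+\nu_a^{\pi_1}$.

\section{A New Design Using Recycled Replay}\label{sec:design}

A \emph{batch of size $m$} consists of $m$ real rewards from each arm, say $\cB=(X_{a,k})_{a\in[K],k\in[m]}$. Its \emph{recycled array} repeats them periodically:
\[
X^{(m)}_{a,\,qm+k}=X_{a,k},\qquad q\ge0,\ k\in[m].
\]
Let $U_m^\pi(\cB)$ be the average of $F^\pi(X^{(m)})$ over the $(m!)^K$ ways of ordering the batch within arms, and put $U_m=U_m^{\pi_1}-U_m^{\pi_0}$. Computing $U_m$ needs no interaction beyond the batch.

If $m\ge T$, no run reaches the end of a cycle, so $\E U_m=d$. For smaller $m$ there is a bias, which Algorithm~\ref{alg} corrects.

\begin{algorithm}[htbp]
\caption{Recycled Replay}\label{alg}
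\begin{algorithmic}[1]
\Require horizon $T$, policies $\pi_0,\pi_1$, base size $n\ge1$
\State Set $m_j=2^jn$, $p_j=2^{-j}\ell^{-2}$, and $J=\min\{j\ge0:m_j\ge T\}$
\For{$i=1,2$, independently}
\Statex \hspace{1.5em}\textbf{Phase 1: recycle a small batch}
\State Collect a batch $\cB_0$ of size $n$, with vector of arm averages $\bar X^i$
\State $\hat d^{\,i}\gets U_n(\cB_0)$
\Statex \hspace{1.5em}\textbf{Phase 2: correct the bias}
\For{$j=1,\dots,J$, each independently with probability $p_j$}
\State Collect a new batch $\cB_j$ of size $m_j$ and split it into batches $\cB_j',\cB_j''$ of size $m_{j-1}$
\State $D_j\gets U_{m_j}(\cB_j)-\frac12\big[U_{m_{j-1}}(\cB_j')+U_{m_{j-1}}(\cB_j'')\big]$
\State $\hat d^{\,i}\gets\hat d^{\,i}+D_j/p_j$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The RR estimator pairs the pull counts from each half with the reward averages from the other:
\begin{equation}\label{eq:est}
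\RR=\tfrac12\big(\langle\hat d^{\,1},\bar X^2\rangle+\langle\hat d^{\,2},\bar X^1\rangle\big).
\end{equation}
The design treats the policies as black boxes and uses no knowledge of the instance.

\begin{remark}[Computation]
Each $U_m$ may be replaced by an average over $R$ simulated runs with independent random orderings. The estimator remains unbiased. For $n\le T$, its variance grows by at most $CT^2(1+\sum_jp_j^{-1})/R\le CT^3\ell^2/(nR)$. Thus $R=T^4$ preserves Theorems~\ref{thm:main} and~\ref{thm:efficient}. We have not tried to reduce this offline computation.
\end{remark}

\section{Theoretical Foundations}\label{sec:tools}

The variance of RR is governed by the errors $U_m^\pi-\nu^\pi$. This section describes the effect of averaging over orderings, bounds these errors, and records the inequality behind our lower bounds.

\paragraph{Symmetrization.} For a function $f$ of $X$, let $\Av_mf$ be its average over all permutations of the first $m$ entries within each stack. The operator $\Av_m$ is a conditional expectation, so it preserves means and inequalities and contracts $\|\cdot\|$. Also $\Av_m\Av_s=\Av_m$ for $s\le m$, and $U_m^\pi=\Av_m[F^\pi(X^{(m)})]$.

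We say that $f\in L^2$ has \emph{order $s$} if it depends only on the first $s$ entries of each stack. For such $f$ and any $m\ge1$, define
\begin{gather*}
\phi_a(x)=\sum_{k\le s}\big(\E[f\mid X_{a,k}=x]-\E f\big),\qquad \cI(f)^2=\sum_a\|\phi_a(X_{a,1})\|^2,\\
\Hj_mf=\frac1m\sum_a\sum_{k\le m}\phi_a(X_{a,k}).
\end{gather*}
Then $\cI$ is a seminorm and $\|\Hj_mf\|=\cI(f)/\sqrt m$. For Bernoulli rewards,
\begin{equation}\label{eq:bern}
\phi_a(x)=(x-\mu_a)\,\partial_a\E f,
\end{equation}
where $\partial_a=\partial/\partial\mu_a$ and the function $f$ is held fixed. Let $f_j$ be the degree-$j$ part of the Hoeffding decomposition of $f$. The next lemma is a form of the classical variance bound for $U$-statistics.

\begin{lemma}\label{lem:sym}
If $f$ has order $s\le m$, then $\|\Av_mf\|^2\le\sum_{j\ge0}(s/m)^j\|f_j\|^2$. Moreover,
\[
\cI(f)\le\sqrt s\,\|f\|,\qquad \|\Av_mf-\E f\|\le\sqrt{\frac sm}\,\|f\|,\qquad \|\Av_mf-\E f-\Hj_mf\|\le\frac sm\,\|f\|.
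\]
\end{lemma}

\paragraph{The error from recycling.} Lemma~\ref{lem:sym} gains nothing when applied directly to $F^\pi(X^{(m)})$, which has order $m$. For standard policies, however, this function is close to functions of much lower order. That leads to the following bound, proved in Appendices~\ref{app:ucb} and~\ref{app:ts}.

\begin{proposition}\label{prop:first}
Let $\pi$ be standard. There is a set $\mathcal R^\pi$ of density zero such that, for all large $T$ and all $\ell^3\le m\le2T$,
\[
\sum_{a\ne1}\nu_a^\pi\le C\ell^2,\qquad
\|U_m^\pi-\nu^\pi\|^2\le
\begin{cases}C\ell^{11}/m,&T\notin\mathcal R^\pi,\\ C\ell^2T/m,&T\in\mathcal R^\pi.\end{cases}
\]
One can take $\mathcal R^\pi=\emptyset$ for Thompson sampling, and for UCB if the suboptimal arms have bounded densities.
\end{proposition}

For UCB1 with Bernoulli rewards, the error is linear in the sample means up to a second-order term. The proof is in Appendix~\ref{app:second}.

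\begin{proposition}\label{prop:second}
Let $\pi$ be UCB1 with $\alpha\ge2$, and let the rewards be Bernoulli with means in $(0,1)$. For all $T$ outside a set of density zero and all $\ell^9\le m\le2T$,
\begin{equation}\label{eq:linear}
\Big\|U_m^\pi-\nu^\pi-\sum_{a}(\hat\mu_{a,m}-\mu_a)\,\partial_a\nu^\pi\Big\|\le\frac{C\ell^2}{m}.
\end{equation}
For the same horizons, every $a\ne1$, and every $a'\in[K]$,
\begin{equation}\label{eq:deriv}
\nu_a^\pi=\frac{\alpha\ell}{\Delta_a^2}+O(\ell^{0.35}),\qquad
\partial_{a'}\nu_a^\pi=\ind\{a'=a\}\frac{2\alpha\ell}{\Delta_a^3}+O(\ell^{0.85}).
\end{equation}
\end{proposition}

Note that $\partial_1\nu_a^\pi=o(\ell)$, although the leading term of $\nu^\pi_a$ depends on $\mu_1$. A rarely pulled Bernoulli arm has few possible scores. As a function of $\mu_1$, its pull count therefore resembles a staircase, and \eqref{eq:deriv} describes the flat parts. The steep parts produce the exceptional horizons.

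\paragraph{An information bound.} We use the sequential Cram\'er--Rao inequality of \citet{wolfowitz} in the following form.

\begin{lemma}\label{lem:cr}
At a Bernoulli instance with means in $(0,1)$, every unbiased design satisfies
\[
\Var(\widehat\theta)\ge\sum_a\frac{\sigma_a^2(\partial_a\theta)^2}{\cost_a},
\qquad
\cost\Var(\widehat\theta)\ge\Big(\sum_a\sigma_a|\partial_a\theta|\Big)^2,
\]
with the convention $0/0=0$.
\end{lemma}

\section{Statistical Properties of the RR Design}\label{sec:results}

We first give the properties that hold for all policies and instances, and then turn to variance and optimality. The theorems are proved in Appendix~\ref{app:results}.

\subsection*{Symmetry}
The data that RR collects do not depend on the policies. Exchanging $\pi_0$ and $\pi_1$ changes the sign of $\RR$ on every sample path. Further policies can be compared on the same data at no extra cost.

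\subsection*{Sample Efficiency}
The large batches are drawn so rarely that they add a vanishing fraction to the cost.

\begin{theorem}\label{thm:cost}
RR has cost $\cost\le2Kn(1+2/\ell)$, divided equally among the arms. It uses exactly $2Kn$ interactions with probability at least $1-2/\ell^2$. If $n\le T$, it never uses more than $8KT$.
\end{theorem}

\subsection*{Unbiasedness}
Those batches nevertheless remove all of the bias.

\begin{theorem}[Unbiasedness]\label{thm:unbiased}
For all policies, instances, and values of $T$ and $n$, we have $\E\RR=\theta(T)$.
\end{theorem}

\subsection*{Variance Reduction}
The following is our main result.

\begin{theorem}[Vanishing variance at polylogarithmic cost]\label{thm:main}
Let $\pi_0$ and $\pi_1$ be standard. There is a set $\mathcal R$ of density zero such that, for all large $T$ and all $\log^3T\le n\le T$,
\[
\Var(\RR)\le\frac{C\log^{14}T}{n}\quad\text{if }T\notin\mathcal R,
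\qquad
\Var(\RR)\le\frac{CT\log^5T}{n}\quad\text{if }T\in\mathcal R.
\]
The set $\mathcal R$ is empty if both policies are Thompson sampling, or if the suboptimal arms have bounded densities.

In particular, with $n=\lceil\log^{15}T\rceil$, RR has cost $O(\log^{15}T)$. Its variance is $o(T)$ along all horizons and tends to $0$ outside $\mathcal R$.
\end{theorem}

\begin{remark}
The gain can instead be spent on precision. With $n=\lfloor T/(2K)\rfloor$, RR costs $T+o(T)$, as AR does, and outside $\mathcal R$ its variance is $O(\log^{14}T/T)$.
\end{remark}

The reason for the theorem is that $\|D_j\|^2\le C\ell^{11}/m_j$ by Proposition~\ref{prop:first}. This decay offsets the weight $1/p_j=2^j\ell^2$, so each of the $O(\ell)$ corrections contributes $O(\ell^{13}/n)$.

\subsection*{Optimality}
Under the expansion \eqref{eq:linear}, the linear terms cancel in $D_j$ and the corrections become negligible. Put
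\[
\kappa_1=\sigma_1\sum_{a\ne1}\Delta_a^{-2},\qquad \kappa_a=\sigma_a\Delta_a^{-2}\quad(a\ne1).
\]

\begin{theorem}[Efficiency]\label{thm:efficient}
Let $\pi_0,\pi_1$ be UCB1 with distinct parameters $\alpha_0,\alpha_1\ge2$, and let the rewards be Bernoulli with means in $(0,1)$. As $T\to\infty$ outside a set of density zero, uniformly in $\log^9T\le n\le T$,
\[
\Var(\RR)=(1+o(1))(\alpha_1-\alpha_0)^2\log^2T\,\sum_a\frac{\kappa_a^2}{2n}.
\]
Along the same horizons, every unbiased design satisfies
\[
\Var(\widehat\theta)\ge(1-o(1))(\alpha_1-\alpha_0)^2\log^2T\,\sum_a\frac{\kappa_a^2}{\cost_a}.
\]
\end{theorem}

Since RR has $\cost_a=2n(1+o(1))$, it is asymptotically optimal among unbiased designs with the same expected allocation. Among all unbiased designs, its product of cost and variance is optimal up to a factor $K+o(1)$. By contrast, AR has $\cost_a=O(\log T)$ for $a\ne1$, so its variance is $\Omega(\log T)$. The same holds for any unbiased design that only requests rewards used in one exact run of each policy, such as that of \citet{wen}.

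The exceptional horizons belong to the problem and not to our design.

\begin{theorem}[Exceptional horizons are unavoidable]\label{thm:resonance}
Take the policies of Theorem~\ref{thm:efficient} and two Bernoulli arms, and fix $\mu_2\in(0,1)$. For a dense set of $\mu_1\in(\mu_2,1)$, there are infinitely many $T$ at which every unbiased design has $\cost\Var(\widehat\theta)\ge T/\log^4T$.
\end{theorem}

Hence the second bound of Theorem~\ref{thm:main} is also tight up to logarithmic factors.

\subsection*{Arbitrary Policies}
We finally ask what can be achieved from a regret bound alone. Take $n=\lceil T\ell\rceil$ and a budget $0<\bar n\le2Kn$. \emph{Thinned RR} runs Algorithm~\ref{alg} with probability $p=\bar n/(2Kn)$ and then reports $\RR/p$. Otherwise it reports $0$. It is unbiased and has cost $\bar n$.

\begin{theorem}\label{thm:blackbox}
The following hold for all large $T$.
\begin{itemize}
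\item[(i)] Suppose each $P_a$ has finite support. Let $\pi_0,\pi_1$ be any policies that make at most $r\ge1$ suboptimal pulls in expectation. Then thinned RR has variance at most $Cr^2T\log T/\bar n$, where $C$ depends only on the instance.
\item[(ii)] Consider the Bernoulli instance $\mu=(1/2,1/4)$ and any $1\le r\le\sqrt T$. There are two policies as in (i) for which every unbiased design has $\cost\Var(\widehat\theta)\ge cr^2T\log T$. For these policies, AR has variance at least $crT$.
\end{itemize}
\end{theorem}

Part (i) gives cost $o(T)$ and variance $o(T)$ whenever $r=o(\sqrt{T/\log T})$, without the variance assumption of \citet{meng}. For logarithmic regret and budget $T$, the variance is $O(\log^3T)$, while that of AR can be $\Omega(T\log T)$. Part (ii) also shows that Theorem~\ref{thm:main} cannot be extended to all policies with small regret.

\section{Conclusion and Future Directions}\label{sec:conclusion}

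An unbiased comparison of two bandit algorithms need not include a full real run of either. For standard policies, polylogarithmically many interactions give a vanishing variance at almost all horizons.

The results are asymptotic, and we have not tested the design numerically. The exponent $14$ is unlikely to be sharp, and the constants depend on the gaps. It would be useful to find the exact rate for Thompson sampling, to cover tied means and Gaussian rewards in that case, and to reduce the offline computation. Another open question is whether recycling can work for contextual policies.

\begin{thebibliography}{99}
\bibitem[Agrawal and Goyal(2013)]{agrawal} Agrawal, S. and N. Goyal (2013). Further optimal regret bounds for Thompson sampling. \emph{AISTATS}.
\bibitem[Auer et~al.(2002)]{auer} Auer, P., N. Cesa-Bianchi, and P. Fischer (2002). Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning} 47.
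\bibitem[Banerjee et~al.(2022)]{banerjee} Banerjee, S., S. R. Sinclair, M. Tambe, L. Xu, and C. L. Yu (2022). Artificial replay: A meta-algorithm for harnessing historical data in bandits. arXiv preprint.
\bibitem[Blanchet et~al.(2019)]{blanchet} Blanchet, J. H., P. W. Glynn, and Y. Pei (2019). Unbiased multilevel Monte Carlo: Stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929.
\bibitem[Chen and Lu(2025)]{chenlu} Chen, Y. and J. Lu (2025). A characterization of sample adaptivity in UCB data. arXiv:2503.04855.
\bibitem[Chernozhukov et~al.(2018)]{chern} Chernozhukov, V., et al. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal} 21.
\bibitem[Fan and Glynn(2022)]{fan22} Fan, L. and P. W. Glynn (2022). The typical behavior of bandit algorithms. arXiv:2210.05660.
\bibitem[Fan and Glynn(2024)]{fan24} Fan, L. and P. W. Glynn (2024). The fragility of optimized bandit algorithms. \emph{Operations Research}.
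\bibitem[Han et~al.(2024)]{han} Han, Q., K. Khamaru, and C.-H. Zhang (2024). UCB algorithms for multi-armed bandits: Precise regret and adaptive inference. arXiv:2412.06126.
\bibitem[Hoeffding(1948)]{hoeffding} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19.
\bibitem[Lattimore and Szepesv\'ari(2020)]{ls} Lattimore, T. and C. Szepesv\'ari (2020). \emph{Bandit Algorithms}. Cambridge University Press.
\bibitem[Li et~al.(2011)]{li} Li, L., W. Chu, J. Langford, and X. Wang (2011). Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. \emph{WSDM}.
\bibitem[Mandel et~al.(2015)]{mandel} Mandel, T., Y.-E. Liu, E. Brunskill, and Z. Popovi\'c (2015). The queue method: Handling delay, heuristics, prior data, and evaluation in bandits. \emph{AAAI}.
\bibitem[McLeish(2011)]{mcleish} McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods and Applications} 17.
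\bibitem[Meng et~al.(2026)]{meng} Meng, H., N. Chen, and X. Gao (2026). Design experiments to compare multi-armed bandit algorithms. arXiv:2603.05919.
\bibitem[Nicol et~al.(2014)]{nicol} Nicol, O., J. Mary, and P. Preux (2014). Improving offline evaluation of contextual bandit algorithms via bootstrapping techniques. arXiv:1405.3536.
\bibitem[O'Donnell(2014)]{odonnell} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Praharaj et~al.(2026)]{praharaj} Praharaj, S., C.-Y. Chang, K. Khamaru, and K. W. Zhang (2026). Bandit simulation for average reward inference. arXiv:2606.00913.
\bibitem[Rhee and Glynn(2015)]{rhee} Rhee, C.-H. and P. W. Glynn (2015). Unbiased estimation with square root convergence for SDE models. \emph{Operations Research} 63.
\bibitem[Wen(2026)]{wen} Wen, Y. (2026). Fast A/B/n testing: Exact multi-policy comparison via tree-coupled feedback sharing. arXiv:2608.12831.
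\bibitem[Wolfowitz(1947)]{wolfowitz} Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. \emph{Annals of Mathematical Statistics} 18.
\end{thebibliography}

\appendix
\section{Proofs of Statements in Section~\ref{sec:tools}}

We prove the two lemmas first, then Proposition~\ref{prop:first} for UCB and for Thompson sampling, and last Proposition~\ref{prop:second}. In the propositions, $T$ is large and we drop the superscript $\pi$. The \emph{count} of an arm is its number of earlier pulls.

Rewards are $1$-subgaussian in all of (P1)--(P4). Hence the event
\[
\cE=\big\{|\hat\mu_{a,k}-\mu_a|\le5\sqrt{\ell/k}\ \text{ for all }a\in[K],\ k\le2T\big\}
\]
satisfies $\Prob(\cE^c)\le4KT^{-11.5}\le T^{-10}$, and $\|T\ind_{\cE^c}\|\le T^{-4}$. The first $k>m$ entries of a recycled stack consist of $\lfloor k/m\rfloor$ full cycles and one partial cycle. On $\cE$, each has centered sum at most $5\sqrt{\ell m}$ in absolute value. The running means of $X^{(m)}$ therefore satisfy
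\begin{equation}\label{eq:conc}
|\hat\mu^{(m)}_{a,k}-\mu_a|\le10\sqrt{\ell/(k\wedge m)}\qquad\text{on }\cE,\text{ for all }k,m\le2T.
\end{equation}
We also use repeatedly that $F(X^{(2T)})=F(X)$.

\subsection{Proof of Lemma~\ref{lem:sym}}

Let $V=[K]\times[s]$. The Hoeffding decomposition is $f=\sum_{A\subseteq V}f_A$, where $f_A$ depends only on the entries indexed by $A$ and has mean zero in each of them. Components with different index sets are orthogonal, and $f_j=\sum_{|A|=j}f_A$.

Let $\gamma$ be a uniformly random within-arm permutation of $[K]\times[m]$. It carries $f_A$ to a component $\gamma f_A$ with index set $\gamma A$. Since $\Av_m$ is an orthogonal projection in $L^2$,
\[
\|\Av_mf_j\|^2=\E_\gamma\langle f_j,\gamma f_j\rangle_{L^2}
\le\E_\gamma\sum_{|A|=j,\ A\subseteq V,\ \gamma A\subseteq V}\frac{\|f_A\|^2+\|f_{\gamma A}\|^2}{2}
\le\Big(\frac sm\Big)^j\|f_j\|^2.
\]
The last step uses $\Prob(\gamma A\subseteq V)=\Prob(\gamma^{-1}A\subseteq V)\le(s/m)^j$. The functions $\Av_mf_j$ have different degrees and are thus orthogonal. Also $\Av_mf_0=\E f$ and $\Av_mf_1=\Hj_mf$. Summing over $j\ge0$, $j\ge1$, and $j\ge2$ gives the three bounds involving $\Av_m$. The case $j=1$, $m=s$ gives $\cI(f)\le\sqrt s\|f\|$. \qed

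\subsection{Proof of Lemma~\ref{lem:cr}}

We may assume that the variance is finite. Let $(A_t,R_t)$ be the real pulls and rewards, and put $\xi_a=\sigma_a^{-2}\sum_t\ind\{A_t=a\}(R_t-\mu_a)$. These are sums of boundedly many martingale differences, and at most one of them changes at each pull. So they are centered and orthogonal, with $\E\xi_a^2=\cost_a/\sigma_a^2$.

The likelihood ratio of the observations under $\mu'$ against $\mu$ is a polynomial in $\mu'$ with bounded degree and coefficients. Its gradient at $\mu$ is $(\xi_a)_a$. Differentiating $\E_{\mu'}\widehat\theta=\theta(\mu')$ gives $\partial_a\theta=\E[(\widehat\theta-\theta)\xi_a]$. Bessel's inequality yields the first bound, and the Cauchy--Schwarz inequality then yields the second. \qed

\subsection{Proof of Proposition~\ref{prop:first} for UCB}\label{app:ucb}

Write the exploration bonus as $\sqrt{b_t/k}$, and put $b=b_T=\alpha\ell$. Fix $0<\Delta\le\min_{a\ne1}\Delta_a$. Let $\ell^3\le m\le2T$, and set
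\[
L=\big\lceil16(10+\sqrt\alpha)^2\ell/\Delta^2\big\rceil,\qquad
\epsilon=\epsilon_m=(40+4\sqrt\alpha)\sqrt{\ell/m}.
\]
For large $T$ we have $L\le m$ and $\epsilon\le\Delta/4$. By \eqref{eq:conc}, the run on $X^{(m)}$ has the following properties on $\cE$.
\begin{itemize}
\item[(a)] An arm with count at least $L$ has score within $\Delta/4$ of its mean.
\item[(b)] The score of arm $1$ is at least $\mu_1-\epsilon$ at counts $k>m$, and at most $\mu_1+\epsilon/2$ at counts $k\ge T/2$.
\end{itemize}

\paragraph{Step 1: underestimation of the best arm.} Define
\begin{align*}
B_t&=\{\hat\mu_{1,k}+\sqrt{b_t/k}<\mu_1\text{ for some }k\in[t]\},\\
B_t'&=\{\hat\mu_{1,k}+\sqrt{b_t/k}\le\mu_1-\Delta/2\text{ for some }k\in[L]\},\\
W_s&=L\,\ind\Big\{\bigcup_{s<t\le T}B_t\Big\}+\sum_{s<t\le T}\ind_{B_t'},\qquad B^*=\bigcup_{T/8<t\le T}B_t'.
\end{align*}
For UCB1, Hoeffding's inequality gives $\Prob(B_t)\le t^{-3}$ and $\Prob(B_t')\le t^{-4}\sum_ke^{-k\Delta^2/2}\le Ct^{-4}$. By the triangle inequality,
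\begin{equation}\label{eq:W1}
\|W_s\|\le C\ell/s\qquad(s\ge1).
\end{equation}
For UCB-$\delta$, the events $B_t$ increase with $t$, and $\Prob(B_T)\le Te^{-b/2}\le1/T$. The event $B_t'=B'$ does not depend on $t$ and has order $L$. It satisfies $\Prob(B')\le e^{-b/2}\sum_ke^{-k\Delta^2/8}\le CT^{-2}$. So Lemma~\ref{lem:sym} gives
\begin{equation}\label{eq:W2}
\E W_0\le\|\Av_mW_0\|\le\frac L{\sqrt T}+T\Big(\Prob(B')+\sqrt{L\Prob(B')/m}\Big)\le\frac{C\ell}{\sqrt m}.
\end{equation}
In both cases $\Prob(B^*)\le CT^{-2}$.

On $\cE$, property (a) has the following consequence.
\begin{itemize}
\item[(c)] If a suboptimal arm with count at least $L$ is pulled in period $t$, then $B_t'$ occurs.
\end{itemize}
Indeed, the score of arm $1$ is then at most $\mu_1-3\Delta/4$. Its count is therefore below $L$, where $X^{(m)}$ and $X$ agree. Taking $m=2T$ in (c) gives $\sum_{a\ne1}\nu_a\le KL+\sum_t\Prob(B'_t)+1\le C\ell$.

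\paragraph{Step 2: a low-order approximation.} Fix $a\ne1$. Let $N_a(s)$ be its count after $s$ periods on $X$. Put $u_{a,k}=\hat\mu_{a,k}+\sqrt{b/k}$ and $u_{a,0}=\infty$, and define
\[
\tau_s(y)=\min\{k\ge N_a(s):k\ge L\text{ or }u_{a,k}<y\},\qquad h_s=\tau_s(\mu_1).
\]
Then $h_s$ has order $s\vee L$, and $N_a(s)\le\tau_s(y)\le N_a(s)\vee L$. Let
\[
Q_m=\{|u_{a',k}-\mu_1|\le\epsilon_m\text{ for some }a'\ne1,\ k\in[L]\},\qquad q_m=\Prob(Q_m).
\]
We claim that, for $0\le s\le m/4$ and $s\le s'\le T$,
\begin{align}
|F_a(X^{(m)})-h_s|&\le W_s+L\ind_{B^*}+L\ind_{Q_m}+T\ind_{\cE^c},\label{eq:sandwich}\\
|h_{s'}-h_s|&\le W_s+T\ind_{\cE^c}.\label{eq:incr}
\end{align}
It suffices to work on $\cE$. Write $N=F_a(X^{(m)})$. The runs on $X$ and $X^{(m)}$ agree for the first $s$ periods.

We first show $N\le\tau_s(\mu_1-\epsilon)+W_s$. By (c), $N\le(N_a(s)\vee L)+\sum_{t>s}\ind_{B_t'}$. This is at most $N_a(s)+W_s$ if some $B_t$ with $t>s$ occurs. If none occurs, then by (b) the score of arm $1$ is at least $\mu_1-\epsilon$ in every period after $s$. At count $\tau_s(\mu_1-\epsilon)$, the score of arm $a$ is below $\mu_1-\epsilon$, by (a) or because $b_t\le b$. So arm $a$ never passes that count.

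The same argument on $X$, with $\epsilon$ replaced by $0$, proves \eqref{eq:incr}. If no $B_t$ with $t>s$ occurs, then $N_a(s')\le h_s$, and hence $h_{s'}=h_s$. Otherwise $h_s\le h_{s'}\le N_a(T)\vee L\le N_a(s)+W_s$.

Next we show $N\ge\tau_s(\mu_1+\epsilon)-L\ind_{B^*}$. On $B^*$ this follows from $N\ge N_a(s)$. Off $B^*$, (c) allows at most $KL+T/8\le T/4$ suboptimal pulls. So arm $1$ has count at least $T/2$ in every period $t\ge T-KL$. By (a), a suboptimal arm can be pulled in these periods only at a count below $L$. Hence arm $1$ is pulled in at least one such period $t$.

Let $k$ be the count of arm $a$ in that period. Since $s\le T/2<t$, we have $k\ge N_a(s)$. By (b), either $k\ge L$ or
\[
u_{a,k}\le\mu_1+\epsilon/2+\sqrt b-\sqrt{b_t}<\mu_1+\epsilon,
\]
where we used $\sqrt b-\sqrt{b_t}\le CL/T<\epsilon/2$. Thus $N\ge k\ge\tau_s(\mu_1+\epsilon)$.

Finally, $\tau_s(\mu_1\pm\epsilon)$ and $h_s$ differ by at most $L$, and they coincide off $Q_m$. This proves \eqref{eq:sandwich}.

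\paragraph{Step 3: symmetrization across scales.} The event $Q_m$ has order $L$, so Lemma~\ref{lem:sym} gives $\|\Av_m\ind_{Q_m}\|\le q_m+\sqrt{Lq_m/m}$. Also $q_{2T}\le q_m$.

For UCB1, let $s_i=2^i\lfloor\ell\rfloor$, and let $s$ be the largest $s_i$ not exceeding $m/4$. Apply $\Av_m$ to \eqref{eq:sandwich}. Separately, take expectations in \eqref{eq:sandwich} with $2T$ in place of $m$ and the same $s$. With \eqref{eq:W1}, these give
\begin{equation}\label{eq:approx}
\|U_{m,a}-\Av_mh_s\|+|\nu_a-\E h_s|\le C\ell/m+C\ell\big(q_m+\sqrt{\ell q_m/m}\big).
\end{equation}
For $i\ge1$ with $s_i\le T/2$, the increment $g_i=h_{s_i}-h_{s_{i-1}}$ has order $s_i\vee L\le Cs_i$. By \eqref{eq:incr}, \eqref{eq:W1}, and Lemma~\ref{lem:sym},
\begin{equation}\label{eq:g}
\|g_i\|\le C\ell/s_i,\qquad \cI(g_i)\le C\ell/\sqrt{s_i}.
\end{equation}
The same lemma gives $\|\Av_mg_i-\E g_i-\Hj_mg_i\|\le C\ell/m$ when $s_i\le s$. The initial term $h_{s_0}$ has order $L$ and is at most $L$. Summing it and the $O(\ell)$ increments, we obtain
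\begin{equation}\label{eq:chain}
\|\Av_mh_s-\E h_s-\Hj_mh_s\|\le C\ell^2/m,\qquad \cI(h_s)\le C\ell^{3/2}.
\end{equation}
Together, \eqref{eq:approx} and \eqref{eq:chain} imply
\begin{equation}\label{eq:ucb}
\|U_m-\nu\|\le C\ell^{3/2}/\sqrt m+C\ell q_m.
\end{equation}
Here the coordinate of arm $1$ is controlled because the coordinates of both vectors sum to $T$.

For UCB-$\delta$, use \eqref{eq:sandwich} in the same two ways with $s=0$, and use \eqref{eq:W2} in place of \eqref{eq:W1}. Since $h_0\le L$ has order $L$, we have $\|\Av_mh_0-\E h_0\|\le L^{3/2}/\sqrt m$. So \eqref{eq:ucb} holds again.

As $q_m\le1$, \eqref{eq:ucb} gives $\|U_m-\nu\|^2\le C\ell^2\le C\ell^2T/m$ at every large horizon.

\paragraph{Step 4: the exceptional horizons.} Let $Z_{a,k}=\sqrt k(\mu_1-\hat\mu_{a,k})$. Its law does not depend on $T$, and $u_{a,k}-\mu_1=(x_T-Z_{a,k})/\sqrt k$ with $x_T=\sqrt{\alpha\log T}$. Let $\Gamma_T$ be the sum of the laws of $Z_{a,k}$ over $a\ne1$ and $k\in[L]$. This measure increases with $T$ and has mass at most $KL$. Moreover,
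\begin{equation}\label{eq:q}
q_m\le\Gamma_T([x_T-w_m,x_T+w_m]),\qquad 1/T\le w_m:=\epsilon_m\sqrt L\le C\ell/\sqrt m.
\end{equation}
Let $\mathcal R^\pi$ consist of those $T$ for which $\Gamma_T([x_T-w,x_T+w])>\ell^2w$ for some $w\ge1/T$. For $T\notin\mathcal R^\pi$ we get $q_m\le C\ell^3/\sqrt m$. Then \eqref{eq:ucb} gives $\|U_m-\nu\|^2\le C\ell^8/m$, which is stronger than required.

To count the exceptions, take $M$ large. For $T\in[M,2M)$, the intervals $[x_T,x_{T+1})$ are disjoint, with lengths between $c/(M\sqrt{\log M})$ and $1/T$. Suppose $T\in\mathcal R^\pi$ with witness $w$. Choosing $v=2w$ shows that every $x\in[x_T,x_{T+1})$ satisfies
\[
\sup_{v>0}\frac{\Gamma_{2M}([x-v,x+v])}{2v}>\frac{\log^2M}{4}.
\]
By the Hardy--Littlewood maximal inequality, the set where this supremum exceeds $\lambda$ has Lebesgue measure at most $C\Gamma_{2M}(\mathbb R)/\lambda$. For $\lambda=\frac14\log^2M$, that is at most $C/\log M$. Hence $|\mathcal R^\pi\cap[M,2M)|\le CM/\sqrt{\log M}$, and $\mathcal R^\pi$ has density zero.

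If the suboptimal arms have bounded densities, then $Z_{a,k}$ has density at most $C\sqrt k$. So $\Gamma_T$ has density at most $CL^{3/2}=o(\ell^2)$. In this case $\mathcal R^\pi$ is finite and can be discarded. \qed

\subsection{Proof of Proposition~\ref{prop:first} for Thompson Sampling}\label{app:ts}

Let $\Delta$ be the smallest distance between two means. In case (P3), decrease it if needed so that $\Delta\le1-\mu_1$. Set $L=\lceil6400\ell/\Delta^2\rceil$ and $\epsilon_s=20\sqrt{\ell/s}$, so that $\epsilon_L\le\Delta/4$. Call an arm \emph{mature} if its count is at least $L$.

\paragraph{Step 1: two facts about scores.} Let $\vartheta$ be the score at count $k$ and average reward $x$. In case (P3), with $j=kx$,
\begin{equation}\label{eq:betabin}
\Prob(\vartheta>y)=\Prob(\mathrm{Bin}(k+1,y)\le j)\qquad(0\le y\le1).
\end{equation}
The first fact is that $\Prob(|\vartheta-x|>10\sqrt{\ell/k})\le T^{-12}$ for $k\ge1$. It follows from \eqref{eq:betabin} and Hoeffding's inequality in case (P3), and from the Gaussian tail bound in case (P4).

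The second fact concerns the hazard rate of $\vartheta$, its density divided by its survival function. For $k<L$, this is at most $CL$ on $(-\infty,\mu_1+\Delta/2]$. In case (P3), the density is $(k+1)\binom kjy^j(1-y)^{k-j}$ and the survival function is at least $\binom{k+1}jy^j(1-y)^{k+1-j}$. Their ratio is at most $(k+1)/(1-y)$. In case (P4), the standard normal hazard rate at $z$ is at most $1+z_+$. This gives the bound $3(k+1)$ for $y\le2$.

Fix $X\in\cE$ and $\ell^3\le s\le2T$. Consider processes that, in each of $T$ periods, draw independent scores and pull the best-scoring arm, where the law of a score depends only on the arm and its count. Call such a process \emph{$s$-admissible} if
\begin{itemize}
\item at counts $k\le s$, the score laws are those of Thompson sampling on $X$;
\item at counts $k>s$, the score is within $\epsilon_s$ of the arm's mean with probability at least $1-T^{-12}$.
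\end{itemize}
By \eqref{eq:conc} and the first fact, Thompson sampling on $X^{(m)}$ is $s$-admissible for $s\le m\le2T$. For $s'\ge s$, so is the \emph{$s'$-frozen process}. This is Thompson sampling on $X$, except that an arm with count above $s'$ is scored by its true mean. In any $s$-admissible process, a mature arm scores within $\Delta/4$ of its mean with probability at least $1-T^{-12}$.

\paragraph{Step 2: a regret bound from any state.} This step follows \citet{agrawal}. Put $y=\mu_1-\Delta/2$. Let $\beta_k$ be the probability, given $X$, that arm $1$ scores above $y$ at count $k$, and set
\[
G=\min\Big\{T,\ KL+1+\sum_{k=0}^{L-1}\frac1{\beta_k}\Big\}.
\]
We claim that, from any state, an $s$-admissible process makes at most $G$ further suboptimal pulls in expectation.

At most $KL$ pulls go to immature arms. The expected number of periods in which some mature score is more than $\Delta/4$ from its mean is at most $1$. In any other period, a mature suboptimal arm is pulled only if all scores are at most $y$ and arm $1$ has some count $k<L$.

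Given the past, let $\rho$ be the probability that all suboptimal arms score at most $y$. The event just described has probability at most $\rho$, while arm $1$ is pulled with probability at least $\rho\beta_k$. Arm $1$ is pulled at most once at count $k$. So these periods contribute at most $1/\beta_k$ in expectation, which proves the claim.

\paragraph{Step 3: coupling.} Run two $s$-admissible processes together. Until their choices first differ, give them the same scores for arms with count at most $s$, and independent scores for the other arms. Afterwards, let them run independently.

Consider a period in which the processes have not yet separated. They cannot separate unless some arm is mature. Let $Y$ be the highest mature score in the first process. Outside an event of probability $2KT^{-12}$, all mature scores in both processes obey the bounds of Step~1. Since the means are $\Delta$ apart, the same arm then leads among the mature arms in both processes. Its two scores differ by at most $2\epsilon_s$, and $Y\le\mu_1+\Delta/4$. The choices can therefore differ only if an immature arm scores in $[Y-2\epsilon_s,Y+2\epsilon_s]$.

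An immature score is independent of $Y$. Let $\bar H$ be its survival function. Since $s\ge\ell^3$, we have $L\epsilon_s\le C$ and $2\epsilon_s\le\Delta/4$. For $Y\le\mu_1+\Delta/4$, the hazard bound gives
\[
\bar H(Y-2\epsilon_s)-\bar H(Y+2\epsilon_s)\le(e^{CL\epsilon_s}-1)\bar H(Y+2\epsilon_s)\le CL\epsilon_s\bar H(Y).
\]
If an immature score exceeds $Y$, the first process pulls an immature arm. So the conditional probability of separating in this period is at most
\[
CL\epsilon_s\,\Prob(\text{the first process pulls an immature arm}\mid\text{past})+2KT^{-12}.
\]
There are at most $KL$ immature pulls in all. Hence the processes separate with probability at most $CL^2\epsilon_s$. Applying Step~2 after the separation, their expected counts of a suboptimal arm differ by at most $CL^2\epsilon_s(G+1)$.

Fix $a\ne1$, and let $h_s(X)$ be its expected count in the $s$-frozen process. This function has order $s$. We have shown that, for every $X$ and all $s',m\in[s,2T]$,
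\begin{equation}\label{eq:ts}
|h_{s'}-h_s|+|F_a(X^{(m)})-h_s|\le\frac{C\ell^{5/2}}{\sqrt s}\,G+2T\ind_{\cE^c},
\qquad 0\le h_s\le G+T\ind_{\cE^c}.
\end{equation}

\paragraph{Step 4: the size of $G$.} We show that
\begin{equation}\label{eq:G}
\E G\le\|\Av_sG\|\le C\ell^2\qquad(\ell^3\le s\le2T).
\end{equation}
In case (P4), put $V_k=k|\hat\mu_{1,k}-\mu_1|/\sqrt{k+1}$, with $V_0=0$. Then $\beta_k\ge\Prob(\mathcal N(0,1)>1+V_k\mid X)$, so $1/\beta_k\le C(2+V_k)e^{(1+V_k)^2/2}$. Hoeffding's inequality gives $\Prob(V_k>v)\le2e^{-2v^2}$. Hence $\|1/\beta_k\|\le C$ and $\|G\|\le C\ell$.

In case (P3), suppose the first $k$ rewards of arm $1$ contain $j$ ones. By \eqref{eq:betabin},
\[
\beta_k\ge\Prob(\mathrm{Bin}(k+1,\mu_1)\le j)\ge(1-\mu_1)\Prob(\mathrm{Bin}(k,\mu_1)=j).
\]
Thus $\E[1/\beta_k]\le(k+1)/(1-\mu_1)$, and $\E G\le C\ell^2$.

Now fix $X\in\cE$, so that $|\hat\mu_{1,s}-\mu_1|\le5/\ell$, and permute the first $s$ entries of stack $1$ at random. Given its predecessors, each of the first $L$ entries is a one with probability at most $s\hat\mu_{1,s}/(s-L)\le\mu_1(1+C/L)$. Likewise it is a zero with probability at most $(1-\mu_1)(1+C/L)$. So each pattern of length $L$ is at most $e^C$ times as likely as under independent sampling. Since $G\ge0$ depends only on this pattern, $\Av_sG\le C\,\E G$ on $\cE$. Off $\cE$ we use $\Av_sG\le T$. This proves \eqref{eq:G}. With Step~2, it also gives $\sum_{a\ne1}\nu_a\le C\ell^2$.

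\paragraph{Step 5: symmetrization across scales.} Let $s_i=2^i\lceil\ell^3\rceil$, and let $s$ be the largest $s_i$ not exceeding $m$. For $s_1\le s_i\le s$, put $g_i=h_{s_i}-h_{s_{i-1}}$. The function $\Av_{s_i}g_i$ has order $s_i$. By \eqref{eq:ts} and \eqref{eq:G}, its norm is at most $C\ell^{9/2}/\sqrt{s_i}$. Since $\Av_mg_i=\Av_m\Av_{s_i}g_i$, Lemma~\ref{lem:sym} gives
\[
\|\Av_mg_i-\E g_i\|\le C\ell^{9/2}/\sqrt m.
\]
In the same way, $\|\Av_mh_{s_0}-\E h_{s_0}\|\le C\ell^{7/2}/\sqrt m$. Because $s>m/2$, using \eqref{eq:ts} with $m$ and with $2T$ also gives
\[
\|U_{m,a}-\Av_mh_s\|+|\nu_a-\E h_s|\le C\ell^{9/2}/\sqrt m.
\]
Adding these $O(\ell)$ bounds yields $\|U_{m,a}-\nu_a\|\le C\ell^{11/2}/\sqrt m$. The coordinate of arm $1$ follows as before. \qed

\subsection{Proof of Proposition~\ref{prop:second}}\label{app:second}

We return to the notation of Appendix~\ref{app:ucb}.

\paragraph{Step 1: choice of horizons.} The measure $\Gamma_T$ is supported on the $O(\ell^2)$ points $\sqrt k(\mu_1-j/k)$ with $k\in[L]$ and $0\le j\le k$. Exclude $T$ if $x_T$ is within $\ell^{-3}$ of one of them. In $[M,2M)$, each point excludes at most $1+CM(\log M)^{-5/2}$ horizons. So the excluded set has density zero. For all other large $T$ and all $m\ge\ell^9$, \eqref{eq:q} gives $q_m=0$.

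\paragraph{Step 2: linearization.} Suppose $q_{2T}=0$, and fix $a\ne1$. Let $\bar s$ be the largest $s_i$ not exceeding $T/2$, and write $F_a$ for $F_a(X)$. By \eqref{eq:sandwich} with $m=2T$, we have $\|F_a-h_{\bar s}\|\le C\ell/T$. This difference has order $T$, so $\cI(F_a-h_{\bar s})\le C\ell/\sqrt T$. Summing \eqref{eq:g} now gives
\begin{equation}\label{eq:tail}
\|F_a-h_{s_i}\|\le C\ell/s_i,\qquad \cI(F_a-h_{s_i})\le C\ell/\sqrt{s_i}\qquad(s_i\le\bar s).
\end{equation}
For the scale $s>m/8$ used in \eqref{eq:approx}, it follows that $\|\Hj_mF_a-\Hj_mh_s\|\le C\ell/m$. If $q_m=0$, then \eqref{eq:approx} and \eqref{eq:chain} give $\|U_{m,a}-\nu_a-\Hj_mF_a\|\le C\ell^2/m$. By \eqref{eq:bern}, this is coordinate $a$ of \eqref{eq:linear}. Coordinate $1$ is minus the sum of the others.

\paragraph{Step 3: the leading term.} For $k\le b$ we have $u_{a,k}\ge1>\mu_1$. Since $N_a(s_0)\le s_0\le b<L$, it follows that
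\[
h_{s_0}=\tau:=\min\{k:k\ge L\text{ or }u_{a,k}<\mu_1\},\qquad \tau>b.
\]
Put $S_k=k(\hat\mu_{a,k}-\mu_a)$, $k_0=b/\Delta_a^2\le L/16$, and $k_1=\lceil k_0\rceil$. Then $u_{a,k}<\mu_1$ if and only if
\[
S_k<\psi(k):=\Delta_ak-\sqrt{bk}=\Delta_a(k-k_0)\frac{\sqrt k}{\sqrt k+\sqrt{k_0}}.
\]
By Hoeffding's inequality, with probability at least $1-C\ell e^{-c\ell^{0.1}}$ we have both
\[
\max_{k\le L}|S_k|\le\ell^{0.55}\qquad\text{and}\qquad\max_{|k-k_1|\le\ell^{0.6}}|S_k-S_{k_1}|\le\ell^{0.35}.
\]
For $k\ge b$, the fraction in $\psi$ is bounded below by a positive constant. On the event above, therefore, $|\tau-k_0|\le C\ell^{0.55}$. In this range $\psi(k)=\Delta_a(k-k_0)/2+O(\ell^{0.1})$. The inequalities $S_\tau<\psi(\tau)$ and $S_{\tau-1}\ge\psi(\tau-1)$ then give $\tau=k_0+2S_{k_1}/\Delta_a+O(\ell^{0.35})$. Off the event, all these quantities are $O(\ell)$. Hence
\[
\|\tau-k_0-2S_{k_1}/\Delta_a\|\le C\ell^{0.35},\qquad \cI(\tau-2S_{k_1}/\Delta_a)\le C\ell^{0.85},
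\]
where the second bound is Lemma~\ref{lem:sym} with order $L$. Combine these with \eqref{eq:tail} for $i=0$. The influence functions of $2S_{k_1}/\Delta_a$ are $2k_1(x-\mu_a)/\Delta_a$ for arm $a$ and zero for the other arms. So \eqref{eq:bern} yields \eqref{eq:deriv}. \qed

\medskip
For later use, note that the proof of \eqref{eq:deriv} needed only $q_{2T}=0$. Its constants, and the threshold for $T$, depend only on $K$, $\alpha$, $\Delta$, and a positive lower bound on the $\sigma_a$.

\section{Proofs of Statements in Section~\ref{sec:results}}\label{app:results}

We prove the theorems in the order in which they were stated. For one half of Algorithm~\ref{alg}, write
\begin{equation}\label{eq:dhat}
\hat d=U_n(\cB_0)+\sum_{j=1}^J\frac{\zeta_j}{p_j}D_j,
\end{equation}
where the $\zeta_j$ are independent Bernoulli$(p_j)$ variables, independent of the batches. The $J+1$ terms are independent, and $J\le\lceil\log_2T\rceil\le2\ell$.

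\subsection{Proof of Theorem~\ref{thm:cost}}

The expected number of pulls of each arm is $2(n+\sum_{j=1}^Jp_jm_j)=2n(1+J/\ell^2)$. Some correction is triggered with probability at most $2\sum_{j\ge1}p_j\le2/\ell^2$. If $n\le T$, then $m_J<2T$, so the total never exceeds $2K\sum_{j=0}^Jm_j\le8KT$. \qed

\subsection{Proof of Theorem~\ref{thm:unbiased}}

Since $\E D_j=\E U_{m_j}-\E U_{m_{j-1}}$, the expectation of \eqref{eq:dhat} telescopes to $\E U_{m_J}$. This equals $d$ because $m_J\ge T$. The two factors of each inner product in \eqref{eq:est} are independent. Hence $\E\RR=\langle d,\mu\rangle=\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\mathcal R=\mathcal R^{\pi_0}\cup\mathcal R^{\pi_1}$. By Proposition~\ref{prop:first}, $|d|\le C\ell^2$ and $\|U_m-d\|^2\le\Lambda/m$ for $n\le m\le2T$. Here $\Lambda=C\ell^{11}$ if $T\notin\mathcal R$, and $\Lambda=C\ell^2T$ otherwise. The triangle inequality gives $\|D_j\|^2\le6\Lambda/m_j$. Since $\hat d$ has mean $d$ and the terms of \eqref{eq:dhat} are independent,
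\[
\|\hat d-d\|^2\le\|U_n-d\|^2+\sum_{j=1}^J\frac{\|D_j\|^2}{p_j}\le\frac\Lambda n(1+6J\ell^2)\le\frac{C\Lambda\ell^3}{n}.
\]
Now $\langle\hat d^{\,1},\bar X^2\rangle-\theta=\langle\hat d^{\,1}-d,\bar X^2\rangle+\langle d,\bar X^2-\mu\rangle$, and likewise with the halves exchanged. By independence and the Cauchy--Schwarz inequality,
\[
\|\RR-\theta\|\le\|\hat d-d\|\,\|\bar X^2\|+|d|\,\|\bar X^2-\mu\|\le C\sqrt{\Lambda\ell^3/n}.
\]
Squaring gives both bounds. The final assertion follows from these and Theorem~\ref{thm:cost}. \qed

\subsection{Proof of Theorem~\ref{thm:efficient}}

Take $T$ outside the exceptional sets of Proposition~\ref{prop:second} for both policies. We have $\theta=\sum_{a\ne1}\Delta_a(\nu_a^{\pi_0}-\nu_a^{\pi_1})$. Put $\omega=(\alpha_0-\alpha_1)\ell$. The product rule and \eqref{eq:deriv} give
\begin{equation}\label{eq:grad}
\theta=\omega\sum_{a\ne1}\frac1{\Delta_a}+o(\ell),\qquad
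\partial_1\theta=\omega\sum_{a\ne1}\frac1{\Delta_a^2}+o(\ell),\qquad
\partial_a\theta=\frac\omega{\Delta_a^2}+o(\ell)\quad(a\ne1).
\end{equation}
Thus $\sigma_a^2(\partial_a\theta)^2=(1+o(1))\omega^2\kappa_a^2$ for every $a$, and Lemma~\ref{lem:cr} proves the lower bound.

For the variance of RR, apply \eqref{eq:linear} to the three terms of $D_j$. The arm averages of $\cB_j$ are the means of those of $\cB_j'$ and $\cB_j''$. So the constant and linear parts cancel, and $\|D_j\|\le C\ell^2/m_j$. Write
\[
\hat d-d=\sum_a(\bar X_a-\mu_a)\,\partial_ad+\rho.
\]
Then $\rho$ has mean zero and is a sum of $J+1$ independent terms. Therefore
\[
\|\rho\|^2\le\frac{C\ell^4}{n^2}+\sum_{j=1}^J\frac{C\ell^4}{m_j^2p_j}\le\frac{C\ell^6}{n^2}.
\]
With \eqref{eq:deriv}, this implies $\|\hat d-d\|\le C\ell/\sqrt n$. By independence, $\|\langle\hat d^{\,1}-d,\bar X^2-\mu\rangle\|\le C\ell/n$, and likewise with the halves exchanged. Expanding \eqref{eq:est} and using $\partial_a\theta=\langle\partial_ad,\mu\rangle+d_a$, we obtain
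\[
\Big\|\RR-\theta-\sum_a\partial_a\theta\Big(\frac{\bar X_a^1+\bar X_a^2}{2}-\mu_a\Big)\Big\|\le\frac{C\ell^3}{n}=o\Big(\frac\ell{\sqrt n}\Big).
\]
The sum has variance $\sum_a\sigma_a^2(\partial_a\theta)^2/(2n)$, which is of order $\ell^2/n$. The claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:resonance}}

By symmetry, assume $\alpha_0>\alpha_1$. For each $T$, $\theta$ is a polynomial in $\mu_1$. Hence the set
\[
O_T=\{\mu_1\in(\mu_2,1):\sigma_1^2(\partial_1\theta)^2>T/\ell^4\}
\]
is open. Fix a nondegenerate interval $[u,v]\subset(\mu_2,1)$. We show that $O_T$ meets it for all large $T$.

Use $\Delta=u-\mu_2$ in Appendix~\ref{app:ucb}. Let $V_T$ be the set of $\mu_1\in[u,v]$ at which $q_{2T}>0$ for one of the two policies. Each such $\mu_1$ is within $C\sqrt{\ell/T}$ of one of $O(\ell^2)$ numbers $j/k+\sqrt{\alpha_i\ell/k}$. So $V_T$ has Lebesgue measure at most $C\ell^{5/2}/\sqrt T$.

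By the note at the end of Appendix~\ref{app:second}, \eqref{eq:grad} holds uniformly on $[u,v]\setminus V_T$. Choose points $u'$ and $v'$ of this set in the first and last thirds of $[u,v]$. The first formula in \eqref{eq:grad} gives $\theta(v')-\theta(u')\le-c\ell$. The second gives $\partial_1\theta>0$ off $V_T$. It follows that $\int_{V_T}|\partial_1\theta|\,d\mu_1\ge c\ell$. Thus $|\partial_1\theta|\ge c\sqrt T/\ell^{3/2}$ at some point of $[u,v]$, and for large $T$ this point lies in $O_T$.

Consequently $\bigcup_{T\ge M}O_T$ is open and dense in $(\mu_2,1)$ for every $M$. By Baire's theorem, the points that lie in infinitely many $O_T$ form a dense set. Lemma~\ref{lem:cr} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:blackbox}}

\paragraph{Part (i).} We use the General Hypercontractivity Theorem \citep[Chapter~10]{odonnell}. It concerns a product of finite probability spaces in each of which every outcome has probability at least $\lambda$. For $q>2$ and $0\le\rho\le(q-1)^{-1/2}\lambda^{1/2-1/q}$, it states that
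\[
\Big(\sum_j\rho^{2j}\|f_j\|^2\Big)^{1/2}\le\big(\E|f|^{q'}\big)^{1/q'},\qquad q'=\frac q{q-1}.
\]
Let $\lambda$ be the smallest atom of the reward laws. Take $\rho^2=1/\ell$ and $q=1+\lambda\ell$, which meet these conditions for large $T$. For $a\ne1$, the function $f=F_a^{\pi_i}(X)$ has order $T$, takes values in $[0,T]$, and has mean at most $r$. Since $T/n\le\rho^2$, Lemma~\ref{lem:sym} gives
\[
\|U_{n,a}^{\pi_i}\|=\|\Av_nf\|\le\big(\E f^{q'}\big)^{1/q'}\le T^{1/q}r^{1/q'}\le e^{1/\lambda}r.
\]
Here $J=0$, so $\hat d=U_n$. Its coordinates sum to zero, so $\|\hat d\|\le Cr$, and hence $\|\RR\|\le Cr$. The thinned estimator has second moment $\|\RR\|^2/p\le Cr^2T\ell/\bar n$.

\paragraph{Part (ii).} Put $t_0=\lfloor T/2\rfloor$, $S=\sum_{k\le t_0}(X_{1,k}-\frac12)$, and $A=\{S\le-c_0\sqrt{T\ell}\}$. Let $p_A$ be the probability of $A$ when $\mu_1=\frac12$. By Stirling's formula, $p_A\ge T^{-1/2}$ for a small absolute constant $c_0>0$ and all large $T$.

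Let $\pi_0$ always pull arm $1$. Let $\pi_1$ do the same, except that on $A$, with probability $\gamma=r/(Tp_A)\le1$, it pulls arm $2$ in all periods after $t_0$. At $\mu=(\frac12,\frac14)$ it makes $(T-t_0)r/T\le r$ suboptimal pulls in expectation. On every Bernoulli instance,
\[
\theta=-(\mu_1-\mu_2)(T-t_0)\,\gamma\,\Prob_\mu(A).
\]
At $\mu=(\frac12,\frac14)$ we have $\partial_1\Prob_\mu(A)=4\E[S\ind_A]\le-4c_0\sqrt{T\ell}\,p_A$. Therefore
\[
\partial_1\theta\ge(T-t_0)\gamma p_A\big(c_0\sqrt{T\ell}-1\big)\ge cr\sqrt{T\ell},
\]
and Lemma~\ref{lem:cr} gives $\cost\Var(\widehat\theta)\ge cr^2T\ell$.

Finally, the switch occurs with probability $r/T$. Given the switch, the AR estimator has mean $-(T-t_0)/4$. Its second moment is thus at least $rT/64$, while its squared mean is at most $r^2\le r\sqrt T$. So its variance is at least $crT$. \qed

\end{document}
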